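\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mb}{\overline{m}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\PD}{\mathcal{PD}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Error Exponents with Fast Decoding for\\ Non-Adaptive Learning of Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

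\begin{document}
\maketitle

\begin{abstract}
We determine how many non-adaptive hyperedge-detecting tests are needed to learn an Erd\H{o}s--R\'enyi $k$-uniform hypergraph with a prescribed error probability $\delta$. Let $q=\Theta(n^{-k(1-\theta)})$ be the hyperedge probability and $\mb=q\binom nk$. For $k=3$, Pham and Ta (2026) obtained vanishing error with $\bigO(\mb\log n)$ tests and decoding time $\bigO(\mb^{5/3}\log^2\mb\log n)$.

For every fixed $k\ge2$ and $\theta\in(0,1)$, and every $\delta\le1/2$ with $\ln(1/\delta)=o(\min\{\mb^{1/k},1/q\})$, we show that the optimal number of tests is
\[
(1+o(1))\max\Big\{\mb\log_2\frac1q,\ \frac{\mb\ln(\mb/\delta)}{\ln^22}\Big\}.
\]
This gives the exact error exponent of the problem. We attain the bound within a factor $1+\eps$ with expected decoding time $\bigO(\mb\log n)$, which is optimal and does not grow as $\delta$ decreases. The decoder needs no pre-processing if $\delta\le\mb q^2$ or $\theta\ge2/3$. In the remaining range it uses a precomputed table of polynomial size, which can be dropped at the cost of a factor below $2.45$ in the number of tests.
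\end{abstract}

\section{Introduction}

A \emph{hyperedge-detecting query}, or test, names a set of vertices and reveals whether that set contains a hyperedge of a hidden hypergraph. Such tests model experiments in which an effect appears only when several ingredients are present together. If all tests must be chosen in advance, worst-case instances are expensive already for graphs~\cite{AB19}. This has led to the study of the Erd\H{o}s--R\'enyi (ER) model, where a number of tests nearly linear in the expected number $\mb$ of hyperedges is enough.

Our starting point is the main theorem of Pham and Ta~\cite{PT26}. They recover a $3$-uniform ER hypergraph with probability $1-o(1)$ from $\bigO(\mb\log n)$ tests. Their decoding time is $\bigO(\mb^{5/3}\log n)$ when the sparsity exponent $\theta$ exceeds $2/3$, and $\bigO(\mb^{5/3}\log^2\mb\log n)$ otherwise. Each level of their design has at least $155^4\,\mb$ tests, and for $\theta\le2/3$ their proof bounds the failure probability by $\bigO(1/\log n)$.

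We find the exact first-order trade-off between the number of tests and the error probability, for every fixed uniformity, and attain it with expected decoding time $\bigO(\mb\log n)$. There are three obstacles.
\begin{itemize}
\item A test contains every $k$-subset of its vertex set. Optimal designs for group testing, which pool items freely, therefore cannot be applied to the potential hyperedges.
\item Hierarchical decoding is fast because nearby $k$-sets share many tests. For the same reason they are easily confused, which can spoil the error exponent.
\item Every step must fail with probability below $\delta$. The usual applications of Markov's and Chebyshev's inequalities are too weak for this.
\end{itemize}

\subsection{Related Work}

Li, Fresacher and Scarlett~\cite{LFS19} showed that $\bigO(\mb\log n)$ non-adaptive tests learn an ER graph. Austhof, Reyzin and Tani~\cite{ART25} extended this to $k$-uniform hypergraphs and proved the counting bound $(1-o(1))\mb\log_2(1/q)$. In both papers, the decoders that use $\bigO(\mb\log n)$ tests inspect every potential hyperedge, and the fast decoders need extra logarithmic factors in the number of tests.

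Non-adaptive splitting was introduced for group testing by Price and Scarlett~\cite{PS20} and by Cheraghchi and Nakos~\cite{CN20}. Ta and Scarlett~\cite{TS25} adapted it to graphs and also considered decoding after polynomial pre-processing. Pham and Ta~\cite{PT26} adapted it to $3$-uniform hypergraphs. Ta~\cite{Ta26} then reached $\bigO(\mb\log n)$ tests and decoding time for graphs, by assigning to each block a random line over a finite field. Our affine rounds are a $k$-dimensional form of this idea, and are also related to the covering designs of~\cite{GKPS96}. These works do not determine the leading constant or the error exponent.

For group testing with vanishing error, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL20} found the sharp threshold. Section~\ref{sec:coupled} follows the plan of their algorithm: spatial coupling started from a seed, a weighted score, and a clean-up step. Our converse is a quantitative version of the disguised-item argument of~\cite{Ald19,CGHL20,BSP22}. We also use the definite defectives (DD) rule of~\cite{ABJ14}, which was analyzed with near-constant tests per item in~\cite{JAS19}. Wang, Gabrys and Guruswami~\cite{WGG24} showed that splitting can match the constants of the COMP and DD algorithms in group testing, and Section~\ref{sec:split} is close to their work in spirit.

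\subsection{Technical overview and contributions}

Theorem~\ref{thm:main} shows that the optimal number of tests for error probability $\delta$ is asymptotic to
\[
T^*(\delta)=\max\Big\{\mb\log_2\frac1q,\ \frac{\mb\ln(\mb/\delta)}{\ln^22}\Big\}.
\]
The proof has three parts.
\begin{itemize}
\item We arrange the tests in rounds of about $\mb/\ln2$ tests. A typical $k$-set lies in exactly one test of a round, and that test can be found in constant time. The decoder refines a block hierarchy just slowly enough to keep $\bigO(\mb)$ candidates in expectation, and then applies the DD rule. We bound the probability of missing a hyperedge according to the finest scale at which it has a competitor. This attains $T^*(\delta)$ whenever $\delta\le\mb q^2$. For very small $\delta$, the decoder almost always certifies its answer after reading $\bigO(\mb\log n)$ outcomes.
\item For larger $\delta$, we realize spatial coupling by vertex subsets, using linear equations over a cyclic group. The score of every $k$-set in a candidate tuple of blocks depends on one common string of $\bigO(\log n)$ bits, so one table lookup treats the whole tuple.
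\item For the converse, we find many $k$-sets that are hidden by other hyperedges independently of each other.
\end{itemize}
Table~\ref{tab:results} compares the guarantees. Our time bounds hold in expectation. By Markov's inequality they imply the high-probability bounds of~\cite{PT26}. Section~\ref{sec:discussion} shows that the formula for $T^*(\delta)$ fails shortly beyond our range of $\delta$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Reference}&$k$&\textbf{Number of tests}&\textbf{Error}&\textbf{Decoding time}\\\hline
COMP \cite{ART25}&fixed&$\bigO(\mb\log n)$&no exponent given&$\Omega(n^k)$\\\hline
Pham--Ta \cite{PT26}&$3$&$\bigO(\mb\log n)$&$o(1)$&$\bigO(\mb^{5/3}\log^2\mb\log n)$\\\hline
Ta \cite{Ta26}&$2$&$\bigO(\mb\log n)$&$o(1)$&$\bigO(\mb\log n)$\\\hline
Thm.~\ref{thm:main}(a), $\delta\le\mb q^2$ or $\theta\ge\frac23$&fixed&$(1+\eps)T^*(\delta)$&$o(\delta)$&$\bigO(\mb\log n)$\\\hline
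Thm.~\ref{thm:main}(a), in general&fixed&$2.45\,T^*(\delta)$&$o(\delta)$&$\bigO(\mb\log n)$\\\hline
Thm.~\ref{thm:main}(b), with a table&fixed&$(1+\eps)T^*(\delta)$&$o(\delta)$&$\bigO(\mb\log n)$\\\hline
Thm.~\ref{thm:main}(c), every scheme&fixed&$(1-\eps)T^*(\delta)$&$>\delta$&unrestricted\\\hline
\end{tabular}
\caption{Non-adaptive learning of $k$-uniform ER hypergraphs.}
\label{tab:results}
\end{table}

\section{Problem Setup}

Fix $k\ge2$, and let $V=\{0,\dots,n-1\}$ and $N=\binom nk$. In the hypergraph $H=(V,E)\sim\ER(n,q)$, each $k$-subset of $V$, or \emph{$k$-set}, is a hyperedge independently with probability $q$. A test is a subset of $V$, and a $k$-set \emph{lies in} a test if it is a subset of it. A test is positive if some hyperedge lies in it, and negative otherwise.

A non-adaptive scheme consists of a possibly random list of tests, independent of $H$, and a decoder that computes an estimate of $E$ from the outcomes. Its error probability $P_e$ is the probability that the estimate differs from $E$. Both $P_e$ and the expected decoding time are averages over $H$ and the design.

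\subsection{Mathematical and Computational Assumptions}

We fix $\theta\in(0,1)$ and assume $q=\Theta(n^{-k(1-\theta)})$, so that $\mb=qN=\Theta(n^{k\theta})$. The target error probability $\delta=\delta(n)$ satisfies
\begin{equation}\label{eq:range}
0<\delta\le\tfrac12,\qquad \ln(1/\delta)=o\big(\min\{\mb^{1/k},1/q\}\big).
\end{equation}
We write $\log$ for $\log_2$, and put $B=\log(1/q)$ and $\Lambda=\log(\mb/\delta)$. The two test budgets in our theorem are
\[
T^*(\delta)=\frac{\mb}{\ln2}\max\{B\ln2,\Lambda\},\qquad
T^\circ(\delta)=\frac{\mb}{\ln2}\min\big\{B+\Lambda,\ \max\{2B,\Lambda\}\big\}.
\]

Time is measured on a word-RAM with $\Theta(\log n)$-bit words. Reading one outcome, or one stored coefficient of the design, takes one step. \emph{Pre-processing} means any further computation done for the decoder before the outcomes are known.

We may assume that $\eps<1/100$ is rational. It suffices to prove the upper bounds with $1+20\eps$ in place of $1+\eps$. Hidden constants may depend on $k,\theta,\eps$ and the constants in the assumption on $q$, and $n$ is always sufficiently large. We set $C=\lceil4k/\eps\rceil+2k+1$.

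\subsection{Blocks and Nodes}

The \emph{blocks of scale $j$} are the non-empty sets $\{v\in V:\lfloor v/2^j\rfloor=i\}$. A \emph{node} of scale $j$ is a non-empty set of at most $k$ such blocks. It is \emph{defective} if the union of its blocks contains a hyperedge. Its \emph{parent} consists of the blocks of scale $j+1$ that contain its blocks. Every node has at most $4^k$ children, and the parent of a defective node is defective. For a $k$-set $x$, let $X_j(x)$ be the node formed by the blocks of scale $j$ that meet $x$. We identify $X_0(x)$ with $x$.

Let $p$ be the smallest prime with $p^k\ge(1+\eps)\mb/\ln2$. By the prime number theorem, $p^k=(1+\eps+o(1))\mb/\ln2$, so $p=\Theta(n^\theta)$. Fix $\eta>0$ with $(1+(2k+1)\eta)^k\le1+\eps/2$, and let
\[
\gamma=\eps\theta(1-\theta)/4,\qquad j_0=\lfloor\log(\eta n/p)\rfloor,\qquad j_1=\lfloor(1-\theta-\gamma)\log n\rfloor .
\]
Then $0<j_1<j_0$ and
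\begin{equation}\label{eq:scales}
kj_0=B+\bigO(1),\qquad kj_1=B-k\gamma\log n+\bigO(1).
\end{equation}
The blocks of scale $j_1$ are called \emph{fine blocks}.

\subsection{Typical Hypergraphs}

\begin{definition}
For a node $X$ of scale $j$, let
\[
\Phi(X)=\sum_{e\in E:\ X_j(e)\not\subseteq X}p^{-|X_j(e)\setminus X|}.
\]
The hypergraph $H$ is \emph{typical} if $\Phi(X)\le(1-\eps/4)\ln2$ for every node $X$ of scale at most $j_0$.
\end{definition}

\begin{lemma}\label{lem:typical}
$H$ is typical with probability $1-e^{-\Omega(p)}$.
\end{lemma}

The proof is in Appendix~\ref{app:typical}. By \eqref{eq:range}, the exceptional probability is $o(\delta)$.

\section{Affine Splitting Approach for Hypergraph Learning}\label{sec:split}

\subsection{Testing Procedure}

An \emph{affine round} is specified by a prime $p$ and a \emph{domain} $U\subseteq V$ partitioned into \emph{groups}. Each group receives an independent, uniformly random affine function $\FF_p^k\to\FF_p$. The round has one test for each $z\in\FF_p^k$, namely the union of the groups whose functions vanish at $z$. Tests with different indices or from different rounds are regarded as distinct. The round also has $k-1$ independent dummy functions.

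Let $X$ be a set of $i$ groups, where $1\le i\le k$. Set their functions and the first $k-i$ dummy functions equal to zero. If this linear system has a unique solution, we write $t(X)$ for the corresponding test. Otherwise $X$ is \emph{singular} in the round. We say that $X$ \emph{passes} the round if it is singular or $t(X)$ is positive. For a $k$-set $x\subseteq U$, the same terms refer to the set of groups that meet $x$.

A given $X$ is singular with probability at most $\sum_{i=1}^kp^{-i}\le2/p$. Given that it is not, every other group belongs to $t(X)$ independently with probability $1/p$. By Gaussian elimination, $t(X)$ is found in constant time. All tests of the round in which a given $k$-set lies can be listed in constant time plus constant time per test. The decoder computes the required inverses modulo $p$ once, in time $\bigO(p\log p)=o(\mb)$.

Put $r_j=\lceil(1+\eps)k(j+1)\rceil-\lceil(1+\eps)kj\rceil$. The sum of any $h$ consecutive $r_j$ is within $1$ of $(1+\eps)kh$.

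\begin{algorithm}[H]
\caption{Testing Procedure}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE $n$, $q$, $\eps$, and the number $\tau$ of final rounds
\FOR{$j=j_0,j_0-1,\dots,0$}
\STATE Perform $r_j$ affine rounds on $V$ whose groups are the blocks of scale $j$
\ENDFOR
\STATE Perform $\tau$ \emph{final} affine rounds on $V$ whose groups are single vertices
\end{algorithmic}
\end{algorithm}

All rounds are independent. By \eqref{eq:scales}, the number of tests is
\begin{equation}\label{eq:count}
\big((1+\eps)B+\tau+\bigO(1)\big)p^k .
\end{equation}
The rounds of scale at most $j_1$ and the final rounds are called \emph{fine rounds}.

\subsection{Decoding Procedure}

The decoder computes an upper estimate $S$ and a lower estimate $\widehat E$ of the hyperedge set.

\begin{algorithm}[H]
\caption{Decoding Procedure}\label{alg:decode}
\begin{algorithmic}[1]
\STATE $\PD^{(j_0)}\gets$ the nodes of scale $j_0$ that pass all rounds of scale $j_0$
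\FOR{$j=j_0-1,\dots,0$}
\STATE $\PD^{(j)}\gets$ the children of nodes in $\PD^{(j+1)}$ that pass all $r_j$ rounds of scale $j$
\ENDFOR
\STATE $S\gets$ the $k$-sets in $\PD^{(0)}$ that pass all final rounds
\STATE For each $x\in S$, list the tests of fine rounds in which $x$ lies, and increment their counters
\STATE $\widehat E\gets$ the members of $S$ that lie in a positive test whose counter equals one
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic Guarantees}

\begin{lemma}\label{lem:sandwich}
We always have $X_j(e)\in\PD^{(j)}$ for all $e\in E$ and $j\le j_0$, and $\widehat E\subseteq E\subseteq S$.
\end{lemma}
\begin{proof}
A defective node passes every round of its scale, and a hyperedge passes every final round. This gives the first claim and $E\subseteq S$. A positive test contains a hyperedge, which belongs to $S$. If only one member of $S$ lies in the test, that member is the hyperedge.
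\end{proof}

\begin{theorem}\label{thm:main}
Fix $k\ge2$, $\theta\in(0,1)$ and $\eps\in(0,1)$. Let $H\sim\ER(n,q)$ with $q=\Theta(n^{-k(1-\theta)})$, and let $\delta$ satisfy \eqref{eq:range}. The following hold for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item There is a non-adaptive scheme with at most $(1+\eps)T^\circ(\delta)$ tests, $P_e=o(\delta)$, expected decoding time $\bigO(\mb\log n)$, and no pre-processing. Here $T^\circ=T^*$ if $\delta\le\mb q^2$, $T^\circ=(1+o(1))T^*$ if $\theta\ge2/3$, and $T^\circ\le(1+1/\ln2)T^*$ in all cases.
\item There is a non-adaptive scheme with at most $(1+\eps)T^*(\delta)$ tests, $P_e=o(\delta)$, and expected decoding time $\bigO(\mb\log n)$, after pre-processing in time polynomial in $n$.
\item Every non-adaptive scheme with at most $(1-\eps)T^*(\delta)$ tests has $P_e\ge(2-o(1))\delta>\delta$.
\end{enumerate}
\end{theorem}

Taking $\delta=1/2$ shows that the best error probability drops from $1-o(1)$ to $o(1)$ at $T^*(1/2)$ tests. Above this point we obtain the exact exponent.

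\begin{corollary}
Fix $\kappa>\max\{1,(1-\theta)\ln2/\theta\}$. The least error probability of a non-adaptive scheme with $(\kappa+o(1))\mb\ln\mb/\ln^22$ tests is $\mb^{\,1-\kappa+o(1)}$.
\end{corollary}
\begin{proof}
For $\kappa'$ close to $\kappa$ we have $T^*(\mb^{\,1-\kappa'})=\kappa'\mb\ln\mb/\ln^22$. Apply (b) with $\kappa'<\kappa$ and (c) with $\kappa'>\kappa$.
\end{proof}

Part (a) rests on the next two lemmas. Parts (b) and (c) are proved in Sections~\ref{sec:coupled} and~\ref{sec:converse}.

\begin{lemma}\label{lem:PD}
We have $\EE|\PD^{(j)}|=\bigO(\mb)$ uniformly in $j\le j_0$. The set $S$ is computed in expected time $\bigO(\mb(\log n+\tau))$, and
\[
\PP(S\ne E)\le\bigO(\mb2^{-\tau})+e^{-\Omega(p)}.
\]
\end{lemma}
\begin{proof}
Fix a typical $H$, a non-defective node $X$ of scale $j$, and a round of that scale. Given that $X$ is not singular, Harris's inequality shows that $t(X)$ is negative with probability at least
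\[
\prod_{e\in E}\big(1-p^{-|X_j(e)\setminus X|}\big)\ge\exp\Big(-\frac{\Phi(X)}{1-1/p}\Big)\ge2^{-1+\eps/4}-o(1).
\]
So $X$ passes with probability at most $1/2$, independently in different rounds.

Now let $H$ be random and fix any node $X$ of scale $j$. In the chain from $X$ to its ancestor of scale $j_0$, the non-defective nodes form an initial segment. Its length equals $h$ with probability $\bigO(q2^{k(j+h)})$. Indeed, for $h\le j_0-j$ the ancestor of scale $j+h$ must be defective, and it has at most $k2^{j+h}$ vertices. For $h=j_0-j+1$ the bound is trivial by \eqref{eq:scales}. Hence
\[
\PP\big(X\in\PD^{(j)},\ H\text{ typical}\big)\le\sum_{h\ge0}\bigO(q2^{k(j+h)})\,2^{1-(1+\eps)kh}=\bigO(q2^{kj}).
\]
There are $\bigO((n/2^j)^k)$ nodes of scale $j$, and atypical hypergraphs contribute $o(1)$ to the expectation. This proves the first claim.

The decoder examines $\bigO(\mb)$ nodes of scale $j_0$. It then spends $\bigO(1)$ time on each member of each $\PD^{(j)}$, and $\bigO(\tau)$ more on each member of $\PD^{(0)}$. Finally, for typical $H$, a non-hyperedge in $\PD^{(0)}$ passes the final rounds with conditional probability at most $2^{-\tau}$.
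\end{proof}

\begin{lemma}\label{lem:DD}
If $(1+\eps)B\le\tau=\bigO(\log n)$, then Algorithm~\ref{alg:decode} runs in expected time $\bigO(\mb\log n)$, and
\[
\PP(\widehat E\ne E)\le\mb\,2^{-\tau-B}n^{2k\gamma}+\bigO(n^{-C}).
\]
\end{lemma}

The factor $2^{-B}$ means that the splitting rounds contribute almost fully to the error exponent. We prove the lemma in Section~\ref{sec:regular}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The comparisons between $T^\circ$ and $T^*$ follow from the definitions, since $\delta\le\mb q^2$ means $\Lambda\ge2B$, and $\mb q^2=\Theta(n^{k(3\theta-2)})$.

Suppose first that $\Lambda\le(4k/\eps)\log n$, so that $n^{-C}=o(\delta)$. We use the cheaper of two schemes.
\begin{itemize}
\item Take $\tau=\lceil(1+\eps)\Lambda\rceil$ and output $S$. There are $(1+\eps)(B+\Lambda)+\bigO(1)$ rounds. Lemma~\ref{lem:PD} gives the time bound and $P_e=o(\delta)$.
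\item Take $\tau=\lceil(1+\eps)\max\{B,\Lambda-B\}\rceil$ and output $\widehat E$. There are $(1+\eps)\max\{2B,\Lambda\}+\bigO(1)$ rounds, and $\tau+B\ge\Lambda+\eps\Lambda/2$. Lemma~\ref{lem:DD} gives the time bound and $P_e\le\delta\,\mb^{-\eps/2}n^{2k\gamma}+o(\delta)=o(\delta)$.
\end{itemize}
By \eqref{eq:count}, the number of tests is $((1+\eps)^2+o(1))T^\circ$.

Now suppose that $\Lambda>(4k/\eps)\log n$, and take $\tau=\lceil(1+\eps)\Lambda\rceil$. Run Algorithm~\ref{alg:decode} with only the first $\lceil4k\log n\rceil$ final rounds. If $\widehat E=S$, output this set. Otherwise output the members of $S$ that also pass the remaining final rounds.
\begin{itemize}
\item \textbf{Number of tests:} Since $B\le\eps\Lambda$, \eqref{eq:count} gives at most $((1+\eps)^3+o(1))T^\circ$.
\item \textbf{Decoding time:} By Lemmas~\ref{lem:PD} and~\ref{lem:DD}, the first run takes expected time $\bigO(\mb\log n)$, and $\widehat E\ne S$ with probability $\bigO(n^{-2k})$. The remaining rounds cost $\bigO(N\tau)=\bigO(n^{k+1})$ when they are used.
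\item \textbf{Error probability:} If $\widehat E=S$, the output is correct by Lemma~\ref{lem:sandwich}. An error therefore requires a non-hyperedge in $\PD^{(0)}$ that passes all $\tau$ final rounds. This has probability $o(\delta)$ by Lemma~\ref{lem:PD}.\qedhere
\end{itemize}
\end{proof}

\subsection{Analysis of the Fine Rounds}\label{sec:regular}

A \emph{fine family} is a collection of $\bigO(\log n)$ independent affine rounds with a common prime $p'=\Theta(n^\theta)$, in which every group is contained in a fine block. We also require a partition of $V$ into $\bigO(1)$ \emph{parts} of size $\Omega(n)$, such that each part is a union of fine blocks and each domain is a union of parts. The fine rounds of Algorithm~\ref{alg:test} form such a family, with the single part $V$.

\begin{lemma}\label{lem:regular}
Let $K=\lceil(k+C+2)/\theta\rceil$. With probability $1-\bigO(n^{-C})$, a fine family is \emph{regular}, in the following sense.
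\begin{enumerate}[label=(R\arabic*)]
\item Every test has $(1+o(1))|U'|/p'$ vertices in each part $U'$ of its domain, uniformly.
\item At most $n^{-\gamma}/q$ $k$-sets lie in any two given distinct tests.
\item Every $k$-set $x$ is singular in at most $K$ rounds. For every $x$ and every vertex $u$, there are at most $K$ rounds in which $u\in t(x)$ although the group of $u$ is disjoint from $x$.
\end{enumerate}
\end{lemma}

Fix a regular family, so that only $H$ is random. For a collection $F$ of $k$-sets, let $\partial F$ be the set of all tests $t(x)$ with $x\in F$, over all rounds in which they are defined. Write $\partial x=\partial\{x\}$. A $k$-set is \emph{shared} if it lies in at least two tests of $\partial F$. It is \emph{private} to $t\in\partial F$ if it lies in $t$, is not shared, and is not in $F$.

Different tests have disjoint collections of private $k$-sets, so their private hyperedges are independent. If $|F|=\bigO(1)$, then by (R2) all but $o(1/q)$ of the $k$-sets in each test of $\partial F$ are private.

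\begin{lemma}\label{lem:sparse}
For a constant $c\in(0,k]$, let $K_0=\lceil(k+C+1)/c\rceil$ and $K_1=\lceil(kK_0+C+1)/\gamma\rceil$.
\begin{enumerate}[label=(\roman*)]
\item Let $\Gc$ be the event that for every $F$ with $|F|\le K_0$, at most $K_1$ hyperedges are shared. Then $\PP(\Gc)=1-\bigO(n^{-C})$.
\item Let $\Mc$ be a collection of $k$-sets determined by $H$, such that
\begin{equation}\label{eq:spread}
\PP(F\subseteq\Mc,\ \Gc)\le(qn^{-c})^{|F|}\qquad\text{whenever }1\le|F|\le K_0 .
\end{equation}
Let $\Gc'$ be the event that $\Gc$ holds and, for every $k$-set $x$, fewer than $K_0$ members of $\Mc$ lie in tests of $\partial x$. Then $\PP(\Gc')=1-\bigO(n^{-C})$.
\item Under \eqref{eq:spread}, let $Z$ be $|E\cup\Mc|\log n$ plus the number of pairs $(x,t)$ with $x\in E\cup\Mc$ lying in a test $t$ of the family. Then $\EE[Z\mathbf 1_{\Gc}]=\bigO(\mb\log n)$.
\end{enumerate}
\end{lemma}

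Both lemmas are proved in Appendix~\ref{app:regular}.

\begin{proof}[Proof of Lemma~\ref{lem:DD}]
Fix a regular realization of the fine rounds. By (R1), the expected number of hyperedges in a test is at most $(1+o(1))\ln2/(1+\eps)$, so each test is positive with probability at most $1/2$. Hence, for $|F|=\bigO(1)$ and any $h$ given tests of $\partial F$,
\begin{equation}\label{eq:private}
\PP(\text{all but }\bigO(1)\text{ of these tests contain a private hyperedge})\le2^{-h}n^{o(1)} .
\end{equation}
This event is independent of $F\cap E$.

\emph{False survivors.} Let $\Mc$ consist of the non-hyperedges that pass all final rounds. Then $S\subseteq E\cup\Mc$. We check \eqref{eq:spread} with $c=\eps k(1-\theta)/2$. By (R3), a $k-$set other than $y$ lies in at most $K$ final tests of $\partial y$. So $\partial F$ contains at least $|F|\tau-\bigO(1)$ final tests. If $F\subseteq\Mc$, they are all positive. On $\Gc$, the shared hyperedges account for only $\bigO(1)$ of them, and the others contain private hyperedges. Now \eqref{eq:private} and $2^{-\tau}\le q^{1+\eps}$ give \eqref{eq:spread}.

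\emph{Missed hyperedges.} Suppose that $\Gc'$ holds and $e\in E\setminus\widehat E$. Then every test of $\partial e$ contains a member of $(E\cup\Mc)\setminus\{e\}$. Let $J$ be the least $j\in\{1,\dots,j_1\}$ for which the union of $X_j(e)$ contains such a member, and call this member $y$. If there is no such $j$, put $J=j_1+1$. Take $F=\{e,y\}$ in the first case and $F=\{e\}$ in the second.

Consider the tests of $\partial e$ from the final rounds and from the rounds of scale below $J$. There are at least $\tau+kJ-K$ of them. Every member of $(E\cup\Mc)\setminus\{e\}$ has a vertex outside the union of $X_{J-1}(e)$, so by (R3) it lies in at most $K$ of these tests. Apart from private hyperedges, the members that can occur are $y$, at most $K_1$ shared hyperedges, and fewer than $K_0$ members of $\Mc$. So all but $\bigO(1)$ of these tests contain a private hyperedge.

For a fixed $k$-set $e$, we now apply \eqref{eq:private} in three cases. Given $e$ and $J$, there are $\bigO(2^{kJ})$ choices of $y$.
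\begin{itemize}
\item The case $J=j_1+1$ has probability at most $q2^{-\tau-kj_1}n^{o(1)}=q2^{-\tau-B}n^{k\gamma+o(1)}$.
\item The case $J\le j_1$, $y\in E$ has probability at most
\[
\sum_J\bigO(2^{kJ})\,q^2\,2^{-\tau-kJ}n^{o(1)}=q2^{-\tau-B}n^{o(1)}.
\]
\item If $J\le j_1$ and $y\in\Mc$, the final tests of $\partial y$ are also positive. At most $K$ of them contain $e$, and $\bigO(1)$ contain a shared hyperedge. This gives $\tau-\bigO(1)$ further tests with private hyperedges. The probability is at most
\[
\sum_J\bigO(2^{kJ})\,q\,2^{-2\tau-kJ}n^{o(1)}\le q2^{-\tau-B}n^{o(1)}.
\]
\end{itemize}
Summing over the $N$ choices of $e$ proves the error bound.

\emph{Time.} The last two lines of Algorithm~\ref{alg:decode} take time $\bigO(\mb\log n+Z)$, and never more than $\bigO(n^{2k+1})$. Regularity or $\Gc$ fails with probability $\bigO(n^{-C})$. Lemmas~\ref{lem:PD} and~\ref{lem:sparse}(iii) now give the expected time.
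\end{proof}

\section{Spatially Coupled Approach for Larger Error Probabilities}\label{sec:coupled}

We turn to Theorem~\ref{thm:main}(b). By part (a), we may assume $\Lambda<2B$. Then $n^{-C}=o(\delta)$, and $\Delta^*:=\max\{B\ln2,\Lambda\}=\Theta(\log n)$.

\subsection{Testing Procedure}

\paragraph{Types and colors.}
Let $L$ and $G>s:=\binom Lk$ be constants, chosen below. A \emph{type} is a pair $(i,\xi)$, where $i\in[L]$ is its \emph{class} and $\xi$ assigns an element $\xi(I)\in\ZZ_G$ to every $I\in\binom{[L]}k$ that contains $i$. Let $A$ be the number of types. Assign the types cyclically to the fine blocks, so that each type has $(1+o(1))n/A$ vertices.

A $k$-set is \emph{transversal} if its vertices have distinct classes. If these classes form the set $I$ and the types are $(i,\xi_i)$ for $i\in I$, its \emph{color} is $\sum_{i\in I}\xi_i(I)\in\ZZ_G$, viewed as an integer in $\{0,\dots,G-1\}$. A $k$-set is a \emph{seed} if it is not transversal or its color is less than $s$.

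\paragraph{Frames.}
Let $\pi_1,\dots,\pi_s$ be the cyclic shifts of a bijection $\binom{[L]}k\to[s]$. A \emph{frame} consists of $h\in[s]$, $z\in\ZZ_G$, and one type $(i,\xi_i)$ of each class, such that
\begin{equation}\label{eq:frame}
\sum_{i\in I}\xi_i(I)\equiv z+\pi_h(I)\pmod G\qquad\text{for all }I\in\tbinom{[L]}k .
\end{equation}
Its domain is the set of vertices of these $L$ types. A transversal $k$-set in the domain with class set $I$ has \emph{position} $\pi_h(I)$ in the frame. The other $k$-sets in the domain have position $0$.

\begin{lemma}\label{lem:frames}
There is a constant $D_0$ such that every transversal $k$-set has position $i$ in exactly $D_0$ frames, for each $i\in[s]$. The number of frames is $sD_0(A/L)^k$. If $x$ is not a seed and $y$ has a smaller position than $x$ in some frame, then $y$ is not transversal or has a smaller color than $x$.
\end{lemma}
\begin{proof}
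A transversal $k$-set with class set $I$ fixes the types of the classes in $I$. Its position determines $h$, and its color then determines $z$. For $I'\ne I$, equation \eqref{eq:frame} has the unknowns $\xi_i(I')$ with $i\in I'\setminus I$, and these occur in no other equation. So $D_0=\prod_{I'\ne I}G^{|I'\setminus I|-1}$, which does not depend on $I$.

There are $s(A/L)^k$ sets of $k$ types with distinct classes. Each belongs to $sD_0$ frames, and each frame contains $s$ of them. This gives the number of frames. Finally, by \eqref{eq:frame}, lowering the position by $d<s$ lowers the color by $d$ modulo $G$, and the color of $x$ is at least $s$.
\end{proof}

\paragraph{Constants.}
Put $\mu=k!\ln2/L^k$, and let $\alpha_i=\frac12e^{(s-i+1)\mu}\in(\frac12,1]$ for $i\in[s]$. As $L\to\infty$ we have $s\mu\to\ln2$. Fatou's lemma, applied to the step functions of the sums below, and the substitution $\alpha=2^{u-1}$ give
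\[
\liminf_{L\to\infty}\frac1s\sum_{i=1}^s\alpha_i\ln\frac{\alpha_i}{\alpha_i-1/2}\ \ge\ \frac1{\ln2}\int_{1/2}^1\ln\frac{\alpha}{\alpha-1/2}\,d\alpha=1 .
\]
We can therefore choose $L$, then $G$, and rational weights $w_i$ such that
\begin{gather}
0\le w_i\le\ln\frac{\alpha_i}{\alpha_i-1/2},\qquad \frac1s\sum_{i=1}^s\alpha_iw_i\ge1-\eps,\label{eq:weights}\\
3(C+3k)k^k\Big(\frac{k^2}L+\frac sG\Big)\le\eps\theta .\label{eq:seeds}
\end{gather}
Let $W=\lceil\ln(1/\eps)\rceil$, $w=W+\max_iw_i$ and $c=k(1-\theta)\eps^2/(2w^2)$. Take $K_0,K_1$ from Lemma~\ref{lem:sparse} for this $c$. Choose a rational $\beta\in(0,\eps)$ such that the binary entropy of $2\beta$ is at most $\eps$, and put
\[
\rho=\frac{\beta}{3w(K_0+K_1)},\qquad \ell=\Big\lceil\frac{(1+10\eps)\Delta^*}{sD_0}\Big\rceil,\qquad \Delta=sD_0\ell .
\]

Since $\ell=\Theta(\log n)$, there is a constant integer $a$ with $n2^\ell\le a^{\rho\ell}$. A word in $[a]^\ell$ agrees in more than $\rho\ell$ places with at most $2^\ell a^{(1-\rho)\ell}$ words. So a greedy search finds, in polynomial time, $2^{j_1}$ words any two of which agree in at most $\rho\ell$ places. Vertex $v$ receives the word with index $v\bmod2^{j_1}$, its \emph{offset} in its fine block.

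\paragraph{Tests.}
The design has three independent components.
\begin{enumerate}
\item \emph{Seed tests.} For each multiset of $k$ types that is the type multiset of a seed, apply Algorithm~\ref{alg:test} to the hypergraph induced on the vertices of these types, with $\tau=\lceil(C+k)\log n\rceil$.
\item \emph{Location tests.} Perform the rounds of scales $j_0,\dots,j_1$ of Algorithm~\ref{alg:test} on $V$.
\item \emph{Main tests.} Let $p'$ be the smallest prime with $p'^k\ge(L/A)^k\mb/\ln2$. For each frame, perform $\ell$ affine rounds on its domain with the prime $p'$. In the $r$-th round, two vertices are in the same group if they are in the same fine block and their words have the same $r$-th letter.
\end{enumerate}
The main rounds form a fine family whose parts are the types. Every transversal $k$-set takes part in $\Delta$ main rounds, $\Delta/s$ in each position. In this section, $\partial$ refers to this family.

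\subsection{Decoding Procedure}

Let $x$ be a $k$-set that is not a seed, and let $E'$ be a collection of $k$-sets. The \emph{score} $\sigma(x;E')$ has one term for each $t\in\partial x$. If $x$ has position $i$ in the frame of $t$, this term is
\[
\begin{cases}
-W&\text{if $t$ is negative},\\
w_i&\text{if $t$ is positive and no member of $E'$ of position less than $i$ lies in $t$},\\
0&\text{otherwise}.
\end{cases}
\]

\begin{algorithm}[H]
\caption{Coupled Decoding Procedure}\label{alg:coupled}
\begin{algorithmic}[1]
\STATE For each seed multiset, compute $S$ from its seed tests and keep the $k$-sets with that type multiset. Let $E_0$ be the union of the results, and set $E_1\gets E_0$
\STATE Compute $\PD^{(j_1)}$ from the location tests. Call $x$ a \emph{candidate} if it is not a seed and $X_{j_1}(x)\in\PD^{(j_1)}$
\FOR{each color $s,s+1,\dots,G-1$ in turn}
\STATE Add to $E_1$ every candidate $x$ of this color with $\sigma(x;E_1)\ge(1-5\eps)\Delta$
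\ENDFOR
\STATE Output $E_0$ and every candidate $x$ for which at least $\beta\Delta$ tests of $\partial x$ are positive and contain no member of $E_1\setminus\{x\}$
\end{algorithmic}
\end{algorithm}

There are too many candidates to examine one at a time, so lines 4 and 5 treat a whole node at once. For each main test, we maintain the number of members of $E_1$ that lie in it and their least position.

Consider a node of $\PD^{(j_1)}$ that has candidates. They have one vertex in each of its $k$ blocks, and they all have the same color, frames and positions. In each of their $\Delta$ rounds, $t(x)$ is determined by the $k$ letters of the vertices of $x$. In time $\bigO(a^k\Delta)=\bigO(\log n)$, the decoder writes down the array of score terms indexed by the round and these letters. It enters $0$ when the system is singular or a letter does not occur.

The array has $\bigO(\log n)$ entries from a fixed finite set. Together with the sizes of the $k$ blocks, it determines the list of offset tuples whose score reaches the threshold. There are only polynomially many possible arrays, so all these lists can be \emph{tabulated in advance in polynomial time}. This table is the only pre-processing.

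Line 5 is handled in the same way for $x\notin E_1$, with entry $1$ for a positive test that contains no member of $E_1$, and $0$ otherwise. Each member of $E_1$ is checked directly from the counters in time $\bigO(\log n)$.

\subsection{Algorithmic Guarantees}

Fix a regular realization of the main rounds. For a transversal $x$ and any $k$-set $y\ne x$,
\begin{equation}\label{eq:overlap}
y\text{ lies in at most }\rho\Delta+K\le2\rho\Delta\text{ tests of }\partial x .
\end{equation}
To see this, take $u\in y\setminus x$. At most one vertex of $x$ is in the fine block of $u$, and it shares a group with $u$ in at most $\rho\ell$ rounds of each frame. The other rounds are covered by (R3).

By (R1), the expected number of hyperedges in a main test is $\ln2+o(1)$, of which $\mu+o(1)$ come from each position in $[s]$. Thus, for $|F|=\bigO(1)$ and $t\in\partial F$,
\begin{equation}\label{eq:probs}
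\begin{aligned}
\PP(t\text{ has no private hyperedge})&=\tfrac12+o(1),\\
\PP(t\text{ has no private hyperedge of position less than }i)&=\alpha_i+o(1).
\end{aligned}
\end{equation}

Let $\Mc$ consist of the non-seeds whose ideal score is misleading. These are the $x\in E$ with $\sigma(x;E)<(1-4\eps)\Delta$, and the $x\notin E$ with $\sigma(x;E)\ge(1-6\eps)\Delta$.

\begin{lemma}\label{lem:score}
The collection $\Mc$ satisfies \eqref{eq:spread}.
\end{lemma}
\begin{proof}
Let $F$ consist of at most $K_0$ non-seeds. For $x\in F$, call $t\in\partial x$ an \emph{own test} of $x$ if no other member of $F$ lies in it. Define $\sigma'(x)$ as the sum of the score terms over the own tests, where the outcome and the term of each test are computed after deleting all hyperedges except its private ones and $x$. The pairs $(\mathbf 1_{x\in E},\sigma'(x))$ for $x\in F$ depend on disjoint collections of $k$-sets, so they are independent.

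By \eqref{eq:overlap}, at most $K+2K_0\rho\Delta$ rounds of $x$ give no own test. On $\Gc$, the deletion affects at most $2K_1\rho\Delta$ own tests. These two numbers sum to at most $\eps\Delta/w$, and all terms lie in an interval of length $w$ containing $0$. So $|\sigma'(x)-\sigma(x;E)|\le\eps\Delta$ on $\Gc$.

Given $x\in E$, the terms of $\sigma'(x)$ are independent. A term of position $i$ equals $w_i$ with probability $\alpha_i+o(1)$, and $0$ otherwise. By \eqref{eq:weights}, the mean of $\sigma'(x)$ is at least $(1-2\eps-o(1))\Delta$. Hoeffding's inequality gives
\[
\PP\big(x\in E,\ \sigma'(x)<(1-3\eps)\Delta\big)\le q\,e^{-\eps^2\Delta/w^2}\le q^{1+\eps^2/w^2}.
\]
Given $x\notin E$, the terms are again independent. By \eqref{eq:probs} and \eqref{eq:weights}, the exponential of each term has mean
\[
\tfrac12e^{-W}+(1-\alpha_i)+(\alpha_i-\tfrac12)e^{w_i}+o(1)\le1+\tfrac\eps2+o(1)\le e^\eps .
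\]
Since $\Delta\ge(1+10\eps)\ln(1/q)$, Markov's inequality gives
\[
\PP\big(x\notin E,\ \sigma'(x)\ge(1-7\eps)\Delta\big)\le e^{-(1-8\eps)\Delta}\le q^{1+\eps}.
\]
The two bounds sum to at most $qn^{-c}$. On $\Gc$, each $x\in F\cap\Mc$ satisfies one of the two events. Independence over $x\in F$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:wave}
Suppose that $\Gc'$ holds and $E_0$ is the set of seed hyperedges. Then $E_1\triangle E\subseteq\Mc$ at the end of Algorithm~\ref{alg:coupled}, and its output is a subset of $E$. The output contains every non-seed $x\in E$ for which at least $2\beta\Delta$ tests of $\partial x$ have no private hyperedge, where $F=\{x\}$.
\end{lemma}
\begin{proof}
Every non-seed hyperedge is a candidate by Lemma~\ref{lem:sandwich}. We prove the first claim by induction on the color. By Lemma~\ref{lem:frames}, the score of a candidate $x$ involves only $k$-sets that have already been decided. By induction, those decided wrongly belong to $\Mc$. By $\Gc'$ and \eqref{eq:overlap}, they affect at most $2K_0\rho\Delta$ tests of $\partial x$. So the computed score is within $2wK_0\rho\Delta<\eps\Delta$ of $\sigma(x;E)$, and $x$ is decided correctly unless $x\in\Mc$.

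If $x\notin E$, every test counted for $x$ in line 5 contains a member of $E\setminus E_1\subseteq\Mc$. There are at most $2K_0\rho\Delta<\beta\Delta$ such tests, so $x$ is rejected.

If $x\in E$, start from the tests of $\partial x$ with no private hyperedge. Remove those containing a $k$-set other than $x$ that is a shared hyperedge or a member of $\Mc$. This removes at most $2(K_0+K_1)\rho\Delta\le\beta\Delta$ tests. Since $E_1\subseteq E\cup\Mc$, all remaining tests are counted in line 5.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We check the three claims in turn.
\begin{itemize}
\item \textbf{Number of tests:} By Lemma~\ref{lem:frames}, there are $\Delta(A/L)^kp'^k=(1+10\eps+o(1))T^*$ main tests. By \eqref{eq:scales}, there are at most $2k\gamma\mb\log n\le\eps T^*$ location tests.

There are at most $(k^2/L+s/G)A^k$ seed multisets. Each gives an ER hypergraph on $\Theta(n)$ vertices, with the same $q$ and with $\mb'\le(1+o(1))(k/A)^k\mb$ expected hyperedges. By \eqref{eq:count}, it receives at most $2(C+3k)\mb'\log n$ tests. By \eqref{eq:seeds}, the seed tests number at most $\eps\theta\mb\log n\le\eps T^*$. The total is at most $(1+13\eps)T^*$.

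\item \textbf{Error probability:} By Lemmas~\ref{lem:PD}, \ref{lem:regular}, \ref{lem:sparse} and~\ref{lem:score}, with probability $1-\bigO(n^{-C})$ the set $E_0$ is correct, the main rounds are regular, and $\Gc'$ holds. By Lemma~\ref{lem:wave}, an error then requires a non-seed hyperedge $x$ for which fewer than $2\beta\Delta$ tests of $\partial x$ have no private hyperedge. By \eqref{eq:probs} and the choice of $\beta$, the expected number of such hyperedges is at most
\[
\mb\,2^{\eps\Delta}\big(\tfrac12+o(1)\big)^{\Delta-K}\le\mb\,2^{-(1-2\eps)\Delta}\le\mb\,2^{-(1+\eps)\Lambda}=o(\delta).
\]

\item \textbf{Decoding time:} Lines 1 and 2 take expected time $\bigO(\mb\log n)$ by Lemma~\ref{lem:PD}. (Types are assigned cyclically, so a vertex of a seed subproblem can be renumbered in constant time.) Writing the arrays costs $\bigO(|\PD^{(j_1)}|\log n)$, which has mean $\bigO(\mb\log n)$.

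On the event of probability $1-\bigO(n^{-C})$ above, every $k$-set returned by the table or inserted into $E_1$ belongs to $E\cup\Mc$. The remaining work is then $\bigO(\mb\log n+Z)$, and Lemma~\ref{lem:sparse}(iii) applies. Outside this event the work is $\bigO(n^{2k+1})$, which contributes $\bigO(1)$ to the mean.\qedhere
\end{itemize}
\end{proof}

\section{A Matching Lower Bound}\label{sec:converse}

The bounds in this section are uniform over deterministic designs and decoders, so they extend to randomized schemes by averaging. A hyperedge is \emph{disguised} if every test in which it lies contains another hyperedge.

\begin{lemma}\label{lem:disguise}
For every design and decoder, $P_e\ge(1-q)\,\PP(\text{some hyperedge is disguised})$.
\end{lemma}
\begin{proof}
Consider the correctly decoded hypergraphs that have a disguised hyperedge, and delete one such hyperedge from each. The outcomes do not change, so the resulting hypergraph is decoded incorrectly. Its probability is larger by the factor $(1-q)/q$. The map is injective, because correctly decoded hypergraphs have distinct outcome vectors. So the probability in the statement is at most $P_e+P_e\,q/(1-q)$.
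\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $T$ be the number of tests. Suppose first that $T\le(1-\eps)\mb B$. At most $2^T$ hypergraphs are decoded correctly. With probability $1-o(1)$ we have $|E|\ge(1-\eps/2)\mb$, and each such hypergraph has probability at most $2^{-(1-\eps/2)\mb B}$. So $P_e=1-o(1)$.

It remains to treat $T\le(1-\eps)\mb\lambda/\ln^22$, where $\lambda=\ln(\mb/\delta)\to\infty$. Put $q'=\max\{q,\lambda^{-2}\}$. By \eqref{eq:range}, $q'\lambda\to0$. We generate $H$ in two steps. Each $k$-set is \emph{active} with probability $q/q'$, and each active $k$-set is a hyperedge with probability $q'$. With probability $1-o(1)$, the number of active $k$-sets is $N'=(1+o(1))\mb/q'$. Condition on such an active collection, and note that $T=o(N')$.

\emph{Pruning.} Call a test \emph{large} if more than $\lambda^4$ active $k$-sets lie in it, and \emph{small} otherwise. A large test contains at least $\lambda^2$ hyperedges in expectation. So all large tests contain at least two hyperedges, except with probability $Te^{-\Omega(\lambda^2)}=o(\delta)$.

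Discard the active $k$-sets that lie in more than $\lambda^4$ small tests. There are at most $T$ of them. Then, as long as some small test contains exactly one remaining $k$-set, discard that $k$-set. Each such step empties a test, so there are at most $T$ steps. We are left with $(1-o(1))N'$ $k$-sets. The number $d_t$ of them in a small test $t$ is either $0$ or at least $2$.

\emph{Averaging.} For a remaining $x$, let $\mathcal A_x$ be the event that $x\in E$ and that every small test in which $x$ lies contains another remaining hyperedge. By Harris's inequality,
\[
\PP(\mathcal A_x)\ge q'e^{-\psi(x)},\qquad\text{where}\quad \psi(x)=-\sum_{\text{small }t\supseteq x}\ln\big(1-(1-q')^{d_t-1}\big).
\]
Uniformly in $d\ge2$, we have
\[
-d\ln\big(1-(1-q')^{d-1}\big)\le(1+o(1))\frac{\ln^22}{q'} .
\]
For $d\le q'^{-1/2}$, the left side is at most $d\ln(1/q')=o(1/q')$. For larger $d$, put $u=(1-q')^{d-1}$, and use $d-1\le\ln(1/u)/q'$ together with $\ln u\,\ln(1-u)\le\ln^22$.

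The average of $\psi(x)$ is therefore at most $(1+o(1))T\ln^22/\mb\le(1-\eps+o(1))\lambda$. By Markov's inequality, at least $\eps N'/3\ge\mb$ remaining $k$-sets have $\psi(x)\le(1-\eps/2)\lambda$.

\emph{Independence.} The event $\mathcal A_x$ depends only on $x$ and the remaining $k$-sets that share a small test with it. This neighborhood has at most $\lambda^8+1$ members, and it meets at most $(\lambda^8+1)^2\le\lambda^{17}$ such neighborhoods. So we can greedily choose at least $\mb\lambda^{-17}$ $k$-sets with $\psi(x)\le(1-\eps/2)\lambda$ and disjoint neighborhoods. Their events are independent, and their probabilities sum to at least
\[
\mb\lambda^{-19}e^{-(1-\eps/2)\lambda}=R\delta,\qquad\text{where } R=\lambda^{-19}e^{\eps\lambda/2}\to\infty .
\]
One of them occurs with probability at least $1-e^{-R\delta}\ge2\delta(1-e^{-R/2})$, by concavity and $\delta\le1/2$. After subtracting $o(\delta)$ for the large tests, some hyperedge is disguised with probability at least $(2-o(1))\delta$. Averaging over the active collection and applying Lemma~\ref{lem:disguise} finishes the proof.
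\end{proof}

The counting argument also shows that our decoding time is optimal in this model. For a fixed design, the runs of a decoder that read at most $\mb B/2$ outcomes have at most $2^{\mb B/2}$ different outputs. Such a run occurs and is correct with probability $o(1)$. So a decoder with $P_e\le1/2$ takes expected time $\Omega(\mb\log n)$.

\section{Discussion}\label{sec:discussion}

\subsection{Obstacles to Smaller Error Probabilities}

Both restrictions in \eqref{eq:range} reflect a change in the problem. If $\ln(1/\delta)\ge1/q$, then $T^*(\delta)>2N$, whereas $N$ tests always suffice. The restriction involving $\mb^{1/k}$ comes from the fact that tests are vertex sets.

\begin{proposition}
Let $1\le D\le n$ be an integer. Every non-adaptive scheme with $P_e\le q^{2D+1}/2$ uses $\Omega(\min\{N,D^{k+1}/\log^kn\})$ tests.
\end{proposition}
\begin{proof}
Fix a deterministic design with this error probability and $T<N/2$ tests. Let $x$ be a $k$-set that is not itself a test, and put $h=k+kn\ln n/D$. For a test $t\supseteq x$ with $|t|>h$, a sample of $D$ independent random vertices misses $t\setminus x$ with probability at most $n^{-k}$. So some set of at most $D$ vertices outside $x$ meets all these tests.

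Suppose that $x$ lies in at most $D$ tests of size at most $h$. Then at most $2D$ vertices outside $x$ meet all tests containing $x$. For each such vertex $u$, form a $k$-set by replacing one vertex of $x$ by $u$. With probability at least $q^{2D+1}$, these $k$-sets and $x$ are all hyperedges, and then $x$ is disguised. This contradicts Lemma~\ref{lem:disguise}.

So each of at least $N/2$ $k$-sets lies in more than $D$ tests of size at most $h$. Hence $Th^k\ge ND/2$.
\end{proof}

Suppose that $\mb^{1/k}\log^3n\le\ln(1/\delta)=o(1/q)$. Taking $D=\min\{n,\lfloor\ln(1/\delta)/(3k\ln n)\rfloor\}$ shows that $\omega(T^*(\delta))$ tests are needed.

\subsection{The Role of Pre-processing}

The table is used only when $\theta<2/3$ and $\delta>\mb q^2$. It does not depend on $H$, but the exponent of its size depends on $k$, $\theta$ and $\eps$, and is large. We do not know whether $(1+\eps)T^*(\delta)$ tests allow decoding time $\bigO(\mb\log n)$ throughout this range without pre-processing.

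\section{Conclusion}

We determined the asymptotically optimal number of non-adaptive tests for learning a $k$-uniform ER hypergraph, for error probabilities ranging from constant to stretched-exponentially small. The optimum is attained within any factor $1+\eps$ with expected decoding time $\bigO(\mb\log n)$. Natural next steps are to remove the table in the remaining range, to obtain the same exponent with a worst-case time bound, and to find the optimal number of tests beyond \eqref{eq:range}.

\appendix

\section{Probabilistic inequalities}

\paragraph{Chernoff bounds.}
Let $Y$ be a sum of independent $[0,1]$-valued variables, and let $0<u\le1$. If $\EE Y\le\nu$, then $\PP(Y\ge(1+u)\nu)\le e^{-u^2\nu/3}$, and $\PP(Y\ge h)\le(e\nu/h)^h$ for $h\ge\nu$. Also $\PP(Y\le(1-u)\EE Y)\le e^{-u^2\EE Y/2}$.

\paragraph{Hoeffding's inequality.}
If $Y$ is a sum of at most $h$ independent variables, each in an interval of length $w$, then $\PP(Y\le\EE Y-u)\le e^{-2u^2/(hw^2)}$ for $u>0$.

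\paragraph{Harris's inequality.}
For independent Bernoulli variables, the probability that several increasing events all occur is at least the product of their probabilities. The same holds for decreasing events.

\section{Proof of Lemma~\ref{lem:typical} (Typical Hypergraphs)}\label{app:typical}

Fix a node $X$ of scale $j\le j_0$. Let $R$ contain each block of scale $j$ independently with probability $1/p$, and put $\nu=\EE|R|\le n/(2^jp)+1$. For every $k$-set $x$, the number $p^{-|X_j(x)\setminus X|}$ is the probability that $x$ is contained in the union of $X\cup R$. Hence
\[
\EE\,\Phi(X)\le\frac q{k!}\,2^{jk}\,\EE(k+|R|)^k .
\]
Expanding $|R|$ as a sum of indicators gives $\EE|R|^{i+1}\le(\nu+i)\EE|R|^i$. So $\EE|R|^i\le(\nu+k)^i$ for $i\le k$, and $\EE(k+|R|)^k\le(\nu+2k)^k$. Since $2^j\le\eta n/p$,
\[
\EE\,\Phi(X)\le\frac{qn^k}{k!\,p^k}\big(1+(2k+1)\eta\big)^k\le(1+o(1))\frac{1+\eps/2}{1+\eps}\ln2\le\Big(1-\frac\eps3\Big)\ln2 .
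\]
The variable $p\,\Phi(X)$ is a sum of independent $[0,1]$-valued variables. By the Chernoff bound, $\Phi(X)>(1-\eps/4)\ln2$ with probability $e^{-\Omega(p)}$. A union bound over the $\bigO(n^k\log n)$ nodes completes the proof.\qed

\section{Analysis of fine families}\label{app:regular}

\subsection{Proof of Lemma~\ref{lem:regular}}

Let $b=2^{j_1}=\Theta(n^{1-\theta-\gamma})$. Groups do not cross fine blocks. So different fine blocks contribute independently to a test, and also to the intersection of two tests. Each contributes at most $b$ vertices.

For (R1), the number of vertices of $U'$ in a test has mean $|U'|/p'=\Omega(n^\gamma b)$. A relative deviation above $n^{-\gamma/3}$ has probability $\exp(-\Omega(n^{\gamma/3}))$.

For (R2), the values of a random affine function at two distinct points are independent, and so are different rounds. The intersection of two tests therefore has mean size at most $n/p'^2=o(b)$. It exceeds $b\log^2n$ with probability at most $2^{-\log^2n}$. Otherwise it contains at most $(b\log^2n)^k=\bigO(n^{-k\gamma}\log^{2k}n)/q\le n^{-\gamma}/q$ $k$-sets, as $k\ge2$. Both failure probabilities allow a union bound over all tests and all pairs of tests.

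For (R3), each of the two events has probability at most $2/p'$ in a round, independently over the rounds. A union bound over $x$ and $u$ gives failure probability at most $2n^{k+1}(\bigO(\log n)/p')^K=\bigO(n^{-C})$.\qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

(i) For a given $F$, the set $\partial F$ has $\bigO(\log n)$ tests. By (R2), the number of shared hyperedges is binomial with mean $\bigO(n^{-\gamma}\log^2n)$. There are at most $n^{kK_0}$ choices of $F$. So $\Gc$ fails with probability at most $n^{kK_0-\gamma K_1+o(1)}=\bigO(n^{-C})$.

(ii) By (R1), every test contains $\bigO(1/q)$ $k$-sets. So $\bigO(q^{-1}\log n)$ $k$-sets lie in tests of $\partial x$. By \eqref{eq:spread}, the probability that $\Gc$ holds and $K_0$ of them belong to $\Mc$ is at most $(\bigO(\log n)\,n^{-c})^{K_0}$. Summing over $x$ gives $n^{k-cK_0+o(1)}=\bigO(n^{-C})$.

(iii) By \eqref{eq:spread} with $|F|=1$, we have $\PP(x\in E\cup\Mc,\ \Gc)\le2q$ for every $k$-set $x$. The family has $\bigO(\mb\log n)$ tests, each containing $\bigO(1/q)$ $k$-sets. The claim follows by linearity of expectation.\qed

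\end{document}
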